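# Duality Gaps in Linear Programming for Kernels Singular along a Curved Analytic Hypersurface

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be compact metrizable spaces and $\Phi$ a lower semicontinuous function on $X\times Y$ with values in $[0,\infty]$. All measures will be finite and non-negative, and $\|\nu\|$ denotes total mass. For measures $\mu$ on $Y$ and $\nu$ on $X$ we write
$$\Phi\mu(x)=\int\Phi(x,y)\,d\mu(y),\qquad \Phi^*\nu(y)=\int\Phi(x,y)\,d\nu(x).$$
A bounded Borel function $f\ge0$ on $Y$ determines two linear programs, with values
$$M(f)=\sup\Big\{\int f\,d\mu;\ \Phi\mu\le1\text{ on }X\Big\},\qquad M'(f)=\inf\{\|\nu\|;\ \Phi^*\nu\ge f\text{ on }Y\}.$$
We write $M(A)$ and $M'(A)$ when $f=1_A$. Fubini's theorem gives $M\le M'$. The functional $M'$ makes sense for arbitrary $f\ge0$ and is countably subadditive. Ohtsuka's duality theorem [11, Theorem 3, case (ii)] contains the following statement.

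(O) *If $f$ is upper semicontinuous and $\Phi(x_0,\cdot)>0$ on $Y$ for some $x_0$, then $M(f)=M'(f)<\infty$.*

Ohtsuka posed the programs for universally measurable data. His Theorem 4 shows that a bounded right-hand side, here the constant $1$, may be semicontinuous in either sense. We ask how far the assumption on $f$ can be relaxed.

For sets this is a problem of capacitability. The two quantities were studied by Choquet [3] and by Fuglede [5], who treated compact sets by the minimax theorem. Capacitability theorems are known for the Newtonian kernel [2] and for kernels subject to a continuity or maximum principle [5], [10]. On the negative side, the $L^1$-modulus of families of measures is not a Choquet capacity [8]. The standard source of a duality gap is the game in which the player naming the larger integer wins; see Holzman [7]. If $\Phi$ is continuous as a map into $[0,\infty]$, this game cannot be realized by points of $X$ and $Y$, because the iterated limits of $\Phi(x_m,y_n)$ agree when they exist. We shall realize it by measures.

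Our kernels become infinite along an analytic hypersurface, as specified in (H) below. For them duality holds for semicontinuous $f$ of either kind (Theorem 1 and (O)). It holds for all bounded Borel $f$ if and only if the hypersurface is flat in a sense defined below (Theorem 3). Otherwise $M'/M$ is unbounded already on differences of two compact sets, and some $G_\delta$ set has $M=0<M'$ (Theorem 2). The same failure occurs for the fundamental solution of the wave equation in two space dimensions (Theorem 4). We know of no earlier examples of this kind for these kernels.

Let $k$ be a positive continuous non-increasing function on $(0,\infty)$ with $k(0+)=\infty$ and
$$K(t):=\int_0^tk(\tau)\,d\tau\le Ctk(t)\qquad(t>0).\tag{1}$$
Here and below $C$ denotes constants which may change from place to place. Examples are $t^{-\alpha}$ with $0<\alpha<1$, $\log(2+1/t)$ and $\log\log(3+1/t)$. We put $k(0)=\infty$ and $k(-t)=k(t)$. Since $tk(t)\le K(2t)$, we have $k(t)\le Ck(2t)$. Thus a constant factor in the argument changes $k$ by at most a constant factor. Until Theorem 4 we assume:

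(H) *$X$ and $Y$ are compact real analytic manifolds without boundary. $P$ is a real analytic function on $X\times Y$, and neither $d_xP$ nor $d_yP$ vanishes at any point of $\Sigma=\{P=0\}$. The kernel $\Phi$ is continuous into $(0,\infty]$ and satisfies $C^{-1}k(P)\le\Phi\le Ck(P)$.*

We call $\Sigma$ *curved* at one of its points $(x,y)$ if there are tangent vectors $\xi$ at $x$ and $\zeta$ at $y$ with
$$d_xP(\xi)=d_yP(\zeta)=0,\qquad d_xd_yP(\xi,\zeta)\neq0 .$$
We call $\Sigma$ *flat* if it is curved nowhere. Being curved is a weak form of the rotational curvature of Phong and Stein [12], and is unaffected by multiplying $P$ by a non-vanishing function.

Near $(x_0,y_0)\in\Sigma$ take coordinates $x=(t,z)$ centred at $x_0$, with $t=P(x,y_0)$. By the implicit function theorem,
$$P=a(x,y)\,\big(t-\pi(z,y)\big),\qquad a>0,\quad \pi(z,y_0)=0,\quad d_y\pi\ne0 .\tag{2}$$
Then $\Sigma$ is curved exactly where $d_y\pi\wedge\partial_{z_i}d_y\pi\neq0$ for some $i$.

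A *density in* an open set $G\subset Y$ will mean a non-negative continuous function $\rho$ with compact support in $G$. We identify it with the measure $\rho\,dy$, where $dy$ is a smooth positive volume element.

We begin with lower semicontinuous functions.

**THEOREM 1.** *Assume* (H). *Let $f\geq0$ be bounded and lower semicontinuous, and let $G\subset Y$ be an open set whose complement has volume zero. Then*
$$M(f)=M'(f)=\sup\Big\{\int f\rho\,dy;\ \rho\text{ is a density in }G,\ \Phi\rho\le1\Big\}.$$

PROOF. Since $d_yP\ne0$ on $\Sigma$, the integral of $\Phi(x,\cdot)$ over $\{|P(x,\cdot)|<r\}$ is at most $CK(r)$ for small $r$. Hence $\Phi\rho$ is finite and continuous. Denote the supremum by $M_0$, so that $M_0\le M(f)\le M'(f)<\infty$. For $h\in C(X)$ put
$$\Theta(h)=\inf_\rho\Big(M_0\max_X(h+\Phi\rho)^+-\int f\rho\,dy\Big),$$
where $\rho$ runs over all densities in $G$. This functional is sublinear and is at least $-M_0\max|h|$. The Hahn–Banach theorem gives a linear functional $\nu\le\Theta$. From $\nu(h)\le M_0\max h^+$ we see that $\nu$ is a measure with $\|\nu\|\le M_0$. From $\nu(-\Phi\rho)\le-\int f\rho\,dy$ we see that $\Phi^*\nu\ge f$ almost everywhere.

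The mean of $\Phi(x,\cdot)$ over a ball of small radius $r$ about $y$ is at most $C\Phi(x,y)$. To see this, let $\ell$ be a Lipschitz constant of $P$. If $|P(x,y)|\ge2\ell r$, then $|P(x,\cdot)|\ge|P(x,y)|/2$ on the ball. Otherwise some partial derivative of $P(x,\cdot)$ is bounded away from zero there, and the mean is at most $CK(Cr)/r\le Ck(P(x,y))$.

By dominated convergence, $\Phi^*\nu(y)$ is the limit of its means wherever it is finite. As $f$ is lower semicontinuous, $\Phi^*\nu\ge f$ everywhere. Thus $M'(f)\le M_0$. ∎

We turn to the construction. Suppose that $\Sigma$ is curved at $(x_0,y_0)$. In (2) restrict $z$ to a coordinate axis, with parameter $s$, for which $d_y\pi\wedge\partial_sd_y\pi\ne0$ at $(0,y_0)$. Write $x(s,t)$ for the corresponding points of $X$ and $\pi_s$ for the corresponding functions of $y$.

Necessarily $d=\dim Y\ge2$. Take analytic coordinates $y=(u,v)\in\mathbb R^{d-1}\times\mathbb R$ centred at $y_0$, with $v=\pi_0(y)$. We work in a small cylinder $Q=B\times(-b,b)$, where $B$ is an open ball about $0$, and use $du\,dv$ as volume element there.

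**LEMMA 1.** *One can choose $Q$ and $\varepsilon,c>0$ so that the following hold for $|s|,|s'|,|t|\le\varepsilon$.*

(a) *On $\overline Q$ we have $\partial_v\pi_s\ge1/2$, and $d\pi_s,d\pi_{s'}$ are linearly independent if $s\ne s'$.*

(b) *The leaf $\Lambda(s,t)=\{y\in Q;\ \pi_s(y)=t\}$ is the graph of an analytic function $v=h(s,t,u)$ over all of $B$.*

(c) *Let $V_s$ be the set of $x\in X$ such that $P(x,\cdot)$ vanishes on $\Lambda(s,t)$ for some $|t|\le\varepsilon$. For $x\in V_s$ we have $|\partial_vP(x,\cdot)|\ge c$ on $Q$, and that leaf is the whole zero set of $P(x,\cdot)$ in $Q$.*

(d) *The sets $V_{\varepsilon/n}$, $n=1,2,\dots$, have mutually disjoint open neighbourhoods $U_n$.*

PROOF. After renumbering the coordinates $u$, the quotient $\partial_{u_1}\pi_s/\partial_v\pi_s$ has a non-zero derivative in $s$ at $(0,y_0)$. This gives (a) for all small $Q$ and $\varepsilon$.

Let $V$ be the set of $x$ such that $P(x,\cdot)$ vanishes on $B\times\{0\}$. It is compact, and by analyticity it does not change when $B$ is shrunk. For $x\in V$ the differential $d_yP(x,y_0)$ is a non-zero multiple of $dv$. After shrinking $Q$, we therefore have $|\partial_vP|\ge c$ on $\Omega\times Q$ for some open $\Omega\supset V$.

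Fix this $Q$. For small $\varepsilon$, (b) holds because $\pi_0=v$, and all $V_s$ lie in $\Omega$ by compactness of $X$. This proves (c).

By (a), leaves with different $s$ are different, so (c) shows that the $V_s$ are mutually disjoint. The set $\{(s,x);\ x\in V_s\}$ is compact. Hence $V_{\varepsilon/n}$ is disjoint from the closure of $\bigcup_{m\ne n}V_{\varepsilon/m}$. Let $U_n$ consist of the points strictly nearer to the former set than to the latter. ∎

Fix an open neighbourhood $Q_0$ of $y_0$, with $\overline{Q_0}\subset Q$, on which $|\pi_s|\le\varepsilon/2$ for all $|s|\le\varepsilon$. For a density $\rho$ in $Q_0$ put
$$R_s\rho=\sup_{|t|\le\varepsilon}\int_B\rho(u,h(s,t,u))\,du .$$

Given $L\ge1$ and a small $\delta>0$, set
$$p=L/k(\delta),\qquad D(t)=\operatorname{dist}(t,p\mathbb Z).$$
As $\delta\to0$ we have $p\to0$ and $\delta/p\le K(\delta)\to0$. Define
$$W=\frac p\delta\Big(1-\frac D\delta\Big)^+,\qquad \widetilde W=\min\Big(1,\Big(\frac D\delta-2\Big)^+\Big).$$
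The graph of $W$ consists of teeth of area $p$ placed at intervals $p$. Both $W\,dt$ and $\widetilde W\,dt$ tend vaguely to $dt$.

For a fixed $s$ put $w=W\circ\pi_s$ and $\tilde w=\widetilde W\circ\pi_s$. In $\overline{Q_0}$ these functions vanish, respectively, outside the disjoint compact sets
$$T=\{y\in\overline{Q_0};\ D(\pi_s(y))\le\delta\},\qquad \widetilde T=\{y\in\overline{Q_0};\ D(\pi_s(y))\ge2\delta\}.$$

For $\delta\le p/4$ and every real $t_0$ we have
$$\int_{-\varepsilon}^{\varepsilon}k(t-t_0)W(t)\,dt\le CL.\tag{3}$$
In proving this we may suppose $|t_0|\le\varepsilon$. The tooth nearest to $t_0$ contributes at most $2K(\delta)p/\delta\le CL$, by (1). The $j$-th tooth beyond it on either side is at distance at least $jp/4$ from $t_0$, and contributes at most $pk(jp/4)$. Only the terms with $jp/4\le2\varepsilon$ occur, and they add up to at most $8K(2\varepsilon)$.

Consequently, if $\varphi$ is a $C^1$ function on an interval $J\subset(-b,b)$ with $|\varphi'|\ge\gamma>0$, then
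$$\int_Jk(\varphi(v))\,(w1_{Q_0})(u,v)\,dv\le C_\gamma L\qquad(u\in B).\tag{4}$$
Indeed, $|\varphi(v)|\ge\gamma|v-v_0|$ for some $v_0\in\overline J$, and the substitution $t=\pi_s(u,v)$ reduces (4) to (3).

The next lemma is the essential step. It says that $T$ is cheap to cover, while concentrating a density on $T$ raises its potential appreciably only near $V_s$.

**LEMMA 2.** *Let $0\le s'<s\le\varepsilon$, $L\ge1$ and $\eta>0$. Let $\rho$ be a density in $Q_0$ and $U$ an open set containing $V_s$. For all sufficiently small $\delta$:*

(i) $M'(T)\le C/L$;

(ii) $\int\rho w\ge\int\rho-\eta$ *and* $\int\rho\tilde w\ge\int\rho-\eta$;

(iii) $R_\sigma(\rho w)\le R_\sigma\rho+\eta$ *for* $0\le\sigma\le s'$;

(iv) $\Phi(\rho w)\le\Phi\rho+\eta+CL(R_s\rho)1_U$ *on* $X$.

*The constant $C$ is independent of $s,s',L,\eta,\rho$ and $U$.*

PROOF. Place a unit mass at each point $x(s,jp+2\delta)$ with $j\in\mathbb Z$ and $|jp+2\delta|\le\varepsilon$. There are at most $C/p$ such points. By (2), for each $y\in T$ one of them satisfies $0<P(x,y)\le C\delta$. The potential is therefore at least $k(\delta)/C$ on $T$. Thus $M'(T)\le C/(pk(\delta))=C/L$.

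In the coordinates $(u,\pi_s)$ we see that $w\,du\,dv$ and $\tilde w\,du\,dv$ tend vaguely to $du\,dv$ on $Q$. This gives (ii).

By Lemma 1(a), the function $u\mapsto\pi_s(u,h(\sigma,t,u))$ has no critical point. It therefore carries the measure $\rho(u,h(\sigma,t,u))\,du$ to a measure with a continuous density $\psi_{\sigma,t}$ supported in $[-\varepsilon,\varepsilon]$. This density depends continuously, in the uniform norm, on $(\sigma,t)\in[0,s']\times[-\varepsilon,\varepsilon]$. Hence $\int\psi_{\sigma,t}W\to\int\psi_{\sigma,t}$ uniformly, which gives (iii).

The right side of (iv) is lower semicontinuous and $X$ is compact. So it suffices to show that $\delta_i\to0$ and $x_i\to x$ imply
$$\limsup_i\Phi(\rho w_i)(x_i)\le\Phi\rho(x)+CL(R_s\rho)1_{V_s}(x).\tag{5}$$
Consider the measures $m_i=\Phi(x_i,\cdot)\rho w_i\,du\,dv$, all carried by $\operatorname{supp}\rho$. Let $Z$ be the zero set of $P(x,\cdot)$ in $Q$, and let $Z'$ be the part of $Z$ where $d_yP(x,\cdot)$ and $d\pi_s$ are dependent. We examine three kinds of points.

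On $Q\setminus Z$ the functions $\Phi(x_i,\cdot)$ converge locally uniformly. Hence $m_i\to\Phi(x,\cdot)\rho\,du\,dv$ vaguely there.

A point of $Z\setminus Z'$ has a neighbourhood $O$ on which, for large $i$, the functions $P(x_i,\cdot)$, $\pi_s$ and $d-2$ fixed linear functions form a coordinate system with Jacobian bounded away from zero. In these coordinates we obtain
$$m_i\big(O\cap\{|P(x_i,\cdot)|<r\}\big)\le C'K(r),\tag{6}$$
with $C'$ independent of $i$ and $r$.

At a point of $Z'$ we have $\partial_vP(x,\cdot)\ne0$. In a small cylinder $B_1\times J$ about this point, $Z$ is an analytic graph over the ball $B_1$, and $|\partial_vP(x_i,\cdot)|$ is bounded away from zero for large $i$. By (4),
$$m_i(E\times J)\le C'|E|\qquad\text{for open }E\subset B_1,\tag{7}$$
where $|E|$ is Lebesgue measure.

It follows that the masses $\|m_i\|$ are bounded. Passing to a subsequence, we may assume that $m_i$ tends vaguely to a measure $m$ whose mass is the left side of (5). Then $m(Q\setminus Z)\le\Phi\rho(x)$. Letting $r\to0$ in (6) gives $m(Z\setminus Z')=0$. Also, $m$ satisfies (7).

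Suppose first that $x\notin V_s$. Take a cylinder as in (7) about a point of $Z'\cap\operatorname{supp}\rho$. The restriction of $\pi_s$ to the graph $Z$ is an analytic function of $u\in B_1$ whose critical points correspond to $Z'$. If it were a constant $t$, then $|t|\le\varepsilon/2$, and $P(x,\cdot)$ would vanish on an open part of $\Lambda(s,t)$, hence on the whole leaf. This is excluded. Its critical set therefore has measure zero, and (7) gives $m(Z')=0$. Thus (5) holds.

Suppose next that $x\in V_s$. Then $Z=\Lambda(s,t)$ for some $t$, and $|\partial_vP(x_i,\cdot)|\ge c/2$ on $Q$ for large $i$. Given $\theta>0$, the set
$$O=\{(u,v)\in Q;\ \rho(u,v)<\rho(u,h(s,t,u))+\theta\}$$
is an open neighbourhood of $Z$. By (4) with $\gamma=c/2$,
$$m(Z)\le\liminf_i m_i(O)\le CL\,(R_s\rho+\theta|B|).$$
Letting $\theta\to0$, we obtain (5). ∎

We now iterate. Products of rapidly oscillating periodic factors are a familiar device, as in Riesz products and in Kaufman [9]. Here each factor oscillates in a new direction, so that (iii) keeps the coefficient in (iv) bounded.

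**LEMMA 3.** *Let $\rho$ be a density in $Q_0$, let $0<\eta<1$, and let $L_1,L_2,\ldots\ge1$. For each $n$ there are disjoint compact sets $T_n,\widetilde T_n$, with $M'(T_n)\le C/L_n$, such that the following holds. For every $I\subset\mathbb N$ the set*
$$E_I=\operatorname{supp}\rho\cap\bigcap_{n\in I}T_n\cap\bigcap_{n\notin I}\widetilde T_n$$
*carries a measure $\mu_I$ satisfying*
$$\|\mu_I\|\ge\int\rho-\eta,\qquad \Phi\mu_I\le\Phi\rho+\eta+C_\rho\sum_{n\in I}L_n1_{U_n}.\tag{8}$$
*The constants do not depend on $\eta$, $(L_n)$ or $I$.*

PROOF. Put $\rho_{I,0}=\rho$. At the $n$-th step there are at most $2^{n-1}$ different densities $\rho_{I,n-1}$. Apply Lemma 2 to all of them, with one common $\delta$ and with
$$s=\varepsilon/n,\qquad s'=\varepsilon/(n+1),\qquad L=L_n,\qquad U=U_n,$$
and with $2^{-n}\eta$ in place of $\eta$. This produces $w_n,\tilde w_n,T_n,\widetilde T_n$. Let $\rho_{I,n}$ be $\rho_{I,n-1}w_n$ if $n\in I$, and $\rho_{I,n-1}\tilde w_n$ otherwise.

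Multiplication by $\tilde w_n\le1$ increases neither the potential nor any $R_\sigma$. Hence (iii) at the earlier steps gives
$$R_{\varepsilon/n}\,\rho_{I,n-1}\le|B|\max\rho+1.$$
By (ii) and (iv), every $\rho_{I,n}$ satisfies (8). Let $\mu_I$ be a vague cluster point as $n\to\infty$. It is carried by $E_I$, and it satisfies (8) because $\Phi$ is lower semicontinuous. ∎

A subset of $Y$ is *locally closed* if it is the difference of two compact sets. Such a set is a $G_\delta$. Let $G_\Sigma$ be the set of $y$ such that $\Sigma$ is curved at some point $(x,y)$. It is open, because $d_xP\neq0$ makes the projection $\Sigma\to Y$ a submersion.

**THEOREM 2.** *Assume* (H). *Let $\rho$ be a density in $G_\Sigma$ with $\Phi\rho\le1$, and let $\eta>0$. There are locally closed sets $A_1\supset A_2\supset\cdots$ in $\operatorname{supp}\rho$ such that*
$$M(A_j)\le\frac1j,\qquad M'\Big(\bigcap_jA_j\Big)\ge\int\rho\,dy-\eta .$$
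*In particular, $A=\bigcap_jA_j$ is a $G_\delta$ set with $M(A)=0$.*

PROOF. Finitely many neighbourhoods of the type $Q_0$ cover $\operatorname{supp}\rho$. Choose densities $\rho_1,\dots,\rho_q$ with disjoint supports, each in one such neighbourhood, so that $\sum\rho_l\le\rho$ and $\sum\int\rho_l\ge\int\rho-\eta/2$. Let $\theta>0$ be small, and divide $\mathbb N$ into infinite sets $N_1,N_2,\dots$.

Fix $l$. Apply Lemma 3 to $\rho_l$ and $\theta$, taking $L_n=\lambda_j$ for $n\in N_j$, where $\lambda_j$ is so large that $M'(T_n)\le1/(qj)$. The set
$$E=\operatorname{supp}\rho_l\cap\bigcap_n(T_n\cup\widetilde T_n)$$
is compact, and each $E\cap T_n$ is open and closed in $E$.

Let $H^l_j$ consist of the $y\in E$ for which $\{n\in N_j;\ y\in T_n\}$ is a non-empty final segment of $N_j$. Being a final segment is a closed condition on $y$, and being non-empty is an open one. Thus $H_j^l$ is locally closed. As $n$ runs through $N_j$, the sets $H_j^l\cap T_n$ increase to $H^l_j$. So $\Phi\mu\le1$ implies
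$$\mu(H^l_j)=\lim_{n\in N_j}\mu(H^l_j\cap T_n)\le\frac1{qj}.\tag{9}$$

Now let $\nu$ be any measure on $X$. Since the $U_n$ are disjoint, there are non-empty final segments $I_j\subset N_j$ with
$$C_{\rho_l}\sum_j\lambda_j\sum_{n\in I_j}\nu(U_n)<\theta .$$
For $I=\bigcup_jI_j$ the measure $\mu_I$ is carried by $\bigcap_jH_j^l$. By (8),
$$\int\Phi^*\nu\,d\mu_I=\int\Phi\mu_I\,d\nu\le\int\Phi\rho_l\,d\nu+\theta\|\nu\|+\theta.\tag{10}$$

Put $A_j=\bigcup_l(H_1^l\cap\dots\cap H_j^l)$. It is locally closed, since its $q$ pieces lie in disjoint compact sets. By (9), $M(A_j)\le1/j$. If $\Phi^*\nu\ge1$ on $\bigcap_jA_j$, then summing (10) over $l$ gives
$$\int\rho\,dy-\frac\eta2-q\theta\le(1+q\theta)\|\nu\|+q\theta .$$
This proves the assertion when $\theta$ is small enough. ∎

REMARK 1. The sets cannot be taken from simpler classes. By (O) and Theorem 1, closed sets and open sets have no gap. An $F_\sigma$ set with $M=0$ has $M'=0$, by (O) and countable subadditivity.

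REMARK 2. The lower bound for $M'(A_j)$ persists if we demand $\Phi^*\nu\ge1$ on $A_j$ only outside a Borel set with $M=0$. Indeed, take $I=I_1\cup\dots\cup I_j$ in the proof. Then $\mu_I$ is carried by $A_j$ and $\Phi\mu_I$ is bounded, so $\mu_I$ does not charge the exceptional set.

For flat $\Sigma$ we reduce matters to the real line. The proof of the next lemma follows the method of the convergence theorem of Brelot and Choquet [1], and uses the one-dimensional case of Ugaheri's maximum principle [13].

**LEMMA 4.** *Suppose that $\Sigma$ is flat and that $\nu_n\to\nu$ vaguely. Then the set where $\liminf\Phi^*\nu_n>\Phi^*\nu$ has $M'=0$.*

PROOF. Flatness means that the direction of $d_y\pi$ in (2) is independent of $z$. In coordinates $(u,v)$ with $v=\pi(0,y)$, the function $\pi$ therefore depends on $z$ and $v$ only. Solving $t=\pi(z,v)$ for $v$, we find that $\Sigma$ is locally given by $v=\varphi(x)$, with $d\varphi\ne0$.

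Consequently $\Sigma$ is covered by finitely many open sets $X_l\times Y_l$ on which
$$C^{-1}k(\varphi_l(x)-\psi_l(y))\le\Phi(x,y)\le Ck(\varphi_l(x)-\psi_l(y)).$$
Here $\varphi_l,\psi_l$ are continuous real functions, and by shrinking $Y_l$ before extracting the finite cover we arrange $\psi_l(Y_l)\subset\varphi_l(X_l)$. With this $C$, put $k_r=(k-r)^+$ and $\Phi_r=(\Phi-Cr)^+$. For large $r$,
$$\Phi_r(x,y)\le C\sum_l1_{X_l\times Y_l}\,k_r(\varphi_l(x)-\psi_l(y)).\tag{11}$$
The remaining part $\min(\Phi,Cr)$ of the kernel is finite and continuous.

We use the following observation twice. Let $\tau$ be a measure on $\mathbb R$. By Egorov's theorem, $k_r*\tau\to0$ uniformly on a compact set $F$ which carries all but an arbitrarily small part of the mass of $\{k*\tau<\infty\}$. Then $k_r*(\tau|_F)\to0$ uniformly on $\mathbb R$. Indeed, its value at any point is at most the sum of its values at the nearest points of $F$ to the left and to the right.

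First, *if $\mu\neq0$ and $\Phi\mu\le1$, then some non-zero $\mu'\le\mu$ has a continuous potential.* Let $\tau_l$ be the image of $\mu|_{Y_l}$ under $\psi_l$. Then $k*\tau_l\le C$ on $\varphi_l(X_l)$, hence $\tau_l$-almost everywhere. Choose $F_l$ by the observation, and remove from $\mu$ the small masses on the sets $Y_l\setminus\psi_l^{-1}(F_l)$. By (11), the rest $\mu'$ satisfies $\Phi_r\mu'\to0$ uniformly.

Secondly, *for any measure $\lambda$ on $X$, the restriction of $\Phi^*\lambda$ to the complement of a suitable open set with arbitrarily small $M'$ is finite and continuous.* By countable subadditivity it suffices to show that, for each $\eta>0$, the open sets $\{\Phi_r^*\lambda>\eta\}$ have $M'\to0$ as $r\to\infty$. By (11) we may instead consider the sets
$$\{y\in Y_l;\ k_r*\tau(\psi_l(y))>\eta\},\tag{12}$$
where $\tau$ is the image of $\lambda|_{X_l}$ under $\varphi_l$.

Given $\theta>0$, write $\lambda|_{X_l}=\lambda_1+\lambda_2+\lambda_3$, with images $\tau_1,\tau_2,\tau_3$, so that $k_r*\tau_1\to0$ uniformly, $\tau_2$ is carried by a compact subset of $\{k*\tau=\infty\}$, and $\|\lambda_3\|\le\theta$. For large $r$, the function $k_r*\tau_2$ vanishes outside the open set $\{k*\tau>1/\theta\}$. At a point $y$ of (12) we then have either $k*\tau(\psi_l(y))>1/\theta$ or $k*\tau_3(\psi_l(y))>\eta/2$. So the measure $C(\theta\lambda+2\lambda_3/\eta)$ has potential at least $1$ on (12). Its mass tends to $0$ with $\theta$, and the second assertion follows.

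Now choose an open set $O$, with $M'(O)$ arbitrarily small, outside which $\Phi^*\nu$ and all $\Phi^*\nu_n$ are finite and continuous. Outside $O$, the set in the lemma is the union of the compact sets
$$F_j=\{y\notin O;\ \Phi^*\nu_n(y)\ge\Phi^*\nu(y)+1/j\ \text{ for all }n\ge j\}.$$
If $M(F_j)>0$, then $F_j$ carries a measure $\mu'\neq0$ with finite continuous potential. This gives $\int\Phi^*\nu_n\,d\mu'\to\int\Phi^*\nu\,d\mu'<\infty$, contrary to the definition of $F_j$. Hence $M'(F_j)=M(F_j)=0$ by (O), and the lemma follows. ∎

We can now say exactly when the semicontinuity of $f$ may be dropped.

**THEOREM 3.** *Under* (H) *the following are equivalent:*

(i) *$\Sigma$ is flat;*

(ii) *$M(f)=M'(f)$ for every bounded Borel function $f\ge0$;*

(iii) *there is a constant $C$ such that $M'(A)\le CM(A)$ for every locally closed set $A$;*

(iv) *$M'(A)=0$ for every $G_\delta$ set $A$ with $M(A)=0$.*

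*If $Y$ and $\Sigma$ are connected and $\Sigma$ is not flat, then for every $\eta>0$ there is a $G_\delta$ set $A$ with*
$$M(A)=0,\qquad M'(A)\ge M'(Y)-\eta .$$

PROOF. Clearly (ii) implies (iii) and (iv). If $\Sigma$ is not flat, there is a non-zero density $\rho$ in $G_\Sigma$ with $\Phi\rho\le1$. Theorem 2 then shows that (iii) and (iv) both fail.

Assume (i), and let $f_n\uparrow f$ be arbitrary functions with values in $[0,1]$. Choose $\nu_n$ with $\Phi^*\nu_n\ge f_n$ and $\|\nu_n\|\le M'(f_n)+1/n$. A subsequence converges vaguely to some $\nu$. By Lemma 4, $\Phi^*\nu\ge f$ outside a set with $M'=0$. Hence $M'(f)=\lim M'(f_n)$.

Next let $f_n\downarrow f$ be upper semicontinuous functions with values in $[0,1]$, and let $\Phi^*\nu\ge f$. Adding a small mass makes this inequality strict. The open sets $\{\Phi^*\nu>f_n\}$ then increase to $Y$, so one of them equals $Y$. Again $M'(f)=\lim M'(f_n)$.

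We pass to subgraphs, as is usual for capacities of functions (cf. [6]). For $H\subset Y\times[0,1]$ put
$$f_H(y)=\sup\big(\{0\}\cup\{t;\ (y,t)\in H\}\big).$$
The set function $H\mapsto M'(f_H)$ is increasing, and is continuous along increasing sequences of sets and decreasing sequences of compact sets. Choquet's theorem [4] asserts that the value of such a set function on a Borel subset of a compact metrizable space is the supremum of its values on compact subsets. Apply this to $\{(y,t);\ t\le f(y)\}$, where $0\le f\le1$ is Borel. We obtain
$$M'(f)=\sup\{M'(h);\ 0\le h\le f,\ h\text{ upper semicontinuous}\}.$$
By (O), the right side is at most $M(f)$. This proves (ii).

Finally let $Y$ and $\Sigma$ be connected and $\Sigma$ not flat. The points where $\Sigma$ is not curved form a proper analytic subset of $\Sigma$, hence a null set. The submersion $\Sigma\to Y$ has open and closed image, so it is onto. Therefore $Y\setminus G_\Sigma$ is a null set. The last assertion follows from Theorem 1, with $f=1$ and $G=G_\Sigma$, and Theorem 2. ∎

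REMARK 3. Let $X=Y$ be the sphere $S^d$ and $\Phi=|x\cdot y|^{-\alpha}$ with $0<\alpha<1$. For $d=1$ the set $\Sigma$ is flat, and duality holds for all bounded Borel $f\ge 0$. For $d\ge2$ it is connected and everywhere curved, as one sees by taking $\xi=\zeta\neq0$ orthogonal to $x$ and $y$. The gap for $G_\delta$ sets then comes arbitrarily near to its trivial bound $M'(Y)$. The same is true of the much weaker singularity $\log\log(3+1/|x\cdot y|)$.

We close with the wave kernel, which is only lower semicontinuous and whose singular set has a vertex. Write points of $\mathbb R^d$ as $y=(y^0,y')$, with $y^0$ the time. For $0<\alpha<1$ put
$$P(x,y)=(y^0-x^0)^2-|y'-x'|^2,\qquad
\Phi(x,y)=\begin{cases}P(x,y)^{-\alpha}&\text{if }y^0-x^0>|y'-x'|,\\0&\text{otherwise.}\end{cases}$$
For $d=3$ and $\alpha=1/2$, the function $\Phi/2\pi$ is the retarded fundamental solution of the wave equation. Let $Y$ be a closed ball. We allow sources anywhere by taking $X=\mathbb R^d\cup\{\infty\}$, with $\Phi(\infty,\cdot)=0$.

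**THEOREM 4.** *For this kernel, with $d\ge3$, we have $0<M(Y)=M'(Y)<\infty$. For every $\eta>0$ there are locally closed sets $A_1\supset A_2\supset\cdots$ in $Y$ with*
$$M(A_j)\le1/j,\qquad M'\Big(\bigcap_jA_j\Big)\ge M'(Y)-\eta.$$
*In particular, there is a bounded $G_\delta$ set $A$ with the following property. For each compact $F\subset A$ some finite measure $\nu$ on $\mathbb R^d$ has $\Phi^*\nu=\infty$ on $F$, but no finite measure has $\Phi^*\nu=\infty$ on $A$.*

PROOF. Put $k(t)=|t|^{-\alpha}$. Factoring $P$ gives, for $x\ne y$,
$$\Phi(x,y)\le|x-y|^{-\alpha}\,k(y^0-x^0-|y'-x'|).\tag{13}$$
Hence densities have bounded potentials, and $M(Y)>0$. A point $x$ far in the past has $\Phi(x,\cdot)>0$ on $Y$, so (O) applies.

The constraint $\Phi\mu\le1$ is preserved if we contract $\mu$ towards the centre of $Y$ in the ratio $\lambda<1$ and multiply it by $\lambda^{2\alpha}$. It is also preserved by convolution with a probability density. So there are densities $\rho$ in the interior of $Y$ with $\Phi\rho\le1$ and mass arbitrarily near $M'(Y)$. The proof of Theorem 2 now gives the sets $A_j$, provided that Lemmas 1 and 2, and with them Lemma 3, hold at every interior point $y_0$.

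Take $x_0=y_0-(1,e_1)$. Then $\Sigma$ is curved at $(x_0,y_0)$, with $\xi=\zeta=(0,e_2)$. The leaf $\Lambda(s,t)$ is an open piece of the cone with vertex $x(s,t)$, and lies in no hyperplane. If $P(x,\cdot)$ vanishes on it, so does the affine function $P(x,\cdot)-P(x(s,t),\cdot)$, whence $x=x(s,t)$. Thus $V_s=\{x(s,t);\ |t|\le\varepsilon\}$, the point $\infty$ being excluded by convention, and Lemma 1 follows for small $Q$ and $\varepsilon$. We may also assume that $\partial\pi_s/\partial y^0$ is bounded away from zero on $Q$ and that $Q_0$ is a Euclidean ball.

In Lemma 2, part (i) used the lower bound for $\Phi$ only at points near $(x_0,y_0)$ with $P>0$, and there $\Phi=k(P)$. Parts (ii) and (iii) do not involve $\Phi$. The proof of (5) used the bound $\Phi\le Ck(P)$, the continuity of $\Phi$ off $\Sigma$, and $d_yP(x,y)\ne0$ on $Z$. For finite $x$ these hold except at the vertex $y=x$. It remains to treat the vertex and the case $x=\infty$.

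The proof of (4) applies to lines parallel to the time axis. It gives, uniformly in $x\in\mathbb R^d$, $y'$ and small $\delta$,
$$\int k(y^0-x^0-|y'-x'|)\,(w1_{Q_0})(y)\,dy^0\le CL.$$
If $x_i\to\infty$, this and (13) give $\|m_i\|\to0$. If $x_i\to x\in\mathbb R^d$, they give
$$m_i(\{y;\ |y-x|<r\})\le C'\int_{|y'-x'|<r}|y'-x_i'|^{-\alpha}\,dy'\le C''r^{d-1-\alpha}.$$
So the masses stay bounded near the vertex, and the limit $m$ does not charge it. Thus (5) holds in all cases, and the sets $A_j$ exist.

For the last assertion take $\eta<M'(Y)$ and $A=\bigcap_jA_j$. By summing measures of small mass, one sees that a set has $M'=0$ exactly when the potential of some finite measure is infinite on it. Every compact $F\subset A$ has $M'(F)=M(F)=0$ by (O), whereas $M'(A)>0$. ∎
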